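# Monotone Multi-facet Contextual Bandits without Sub-rewards: A Ranking Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-facet contextual bandit, the learner picks one arm in each of $K$ bandits and is paid an unknown function of the $K$ resulting sub-rewards. The known $\widetilde O(K\sqrt T)$ regret guarantee requires every sub-reward to be observed. In this paper, we study what is possible when none is.

We assume that the final reward function takes values in $[0,1]$, that it is nondecreasing and 1-Lipschitz in each coordinate, and that its slope in each coordinate varies by at most a known factor $\kappa$. It is otherwise arbitrary. Both this function and the finite arm sets may change adversarially in every round.

We propose an algorithm, MuRank, that never estimates this function. For $d$-dimensional linear sub-rewards its regret is $\widetilde O(\kappa Kd\sqrt T)$, whatever the number of arms. This is optimal up to logarithms when $Kd\gtrsim\log(e\kappa)$ and $T\ge(\kappa Kd)^2$. The upper bound extends to kernel classes and to general classes with finite covers.

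The running time is exponential in $d$. Assuming that sparse parities with noise are hard to learn, we prove that no polynomial-time algorithm attains regret $\mathrm{poly}(d)\,T^{1-c}$ for any $c>0$. This holds even with two bandits and any fixed $\kappa>1$. With all sub-rewards observed, polynomial time suffices.

## 1 Introduction

A personalized recommendation often has several parts. A store offers a bundle with one product from each category, and a physician prescribes a drug together with a diet and an exercise plan. The conventional contextual bandit [2] selects a single arm per round and does not use this structure.

Ban, He and Cook [1] introduced *multi-facet contextual bandits* to model such decisions. There are $K$ bandits, called facets. The arm $x^k$ played in facet $k$ produces a sub-reward $h_k(x^k)$, and the learner receives a final reward with mean $H(h_1(x^1),\dots,h_K(x^K))$. All these functions are unknown. Their algorithm, MuFasa, fits them with neural networks and searches over all combinations of arms.

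They identify missing sub-rewards as a major challenge, since a user may rate a bundle without rating its parts. However, their $\widetilde O((K+1)\sqrt T)$ regret bound assumes that all sub-rewards are observed. When some are missing, their evidence is experimental.

There are two obstacles to a guarantee in that case. First, learning a general Lipschitz function of $K$ variables takes exponentially many samples. Second, a facet that learns alone sees its sub-reward through a distortion, which depends on the other facets and changes in every round.

We overcome both obstacles when $H$ is monotone with comparable slopes. Each facet ranks its arms and explores a short *chain* extracted from the ranking. If the top arm is poor, the chain exposes the error under every admissible distortion. The facets are coordinated by a sampling rule based on the Shapley value, which charges the joint cost of exploration to the individual facets. Our contributions are as follows.

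1. **Algorithm.** MuRank uses only the final reward and never enumerates combinations of arms. It needs a bound $\kappa$ on the ratio of slopes (Assumption 3.1), but it does not need the weights of the facets. Its work is additive over facets and proportional to the size of a cover of each function class.

2. **Theoretical analysis.** Under Assumption 3.1, MuRank has regret $\widetilde O(\kappa Kd\sqrt T)$ for linear facets, with adversarial arm sets and an adversarially changing $H$. For kernel facets, the maximal information gain replaces $d$.

3. **Optimality.** Without sub-rewards, every algorithm has worst-case regret $\Omega(\kappa Kd\sqrt T)$ when $Kd\gtrsim\log(e\kappa)$ and $T\ge(\kappa Kd)^2$, even for a fixed and known $H$. In this range, not knowing $H$ costs only logarithmic factors in the worst case.

4. **Computational value of sub-rewards.** Under the sparse parity assumption, regret $\mathrm{poly}(d)\,T^{1-c}$ is unattainable in polynomial time for every fixed $\kappa>1$. This holds with two facets and no sub-rewards. It also holds with many facets and only one missing sub-reward.

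## 2 Related Work

**Multi-facet and factored bandits.** The analysis in [1] applies neural confidence bounds [4] to each $h_k$ and to $H$. It therefore needs the sub-rewards and a norm bound on $H$ in the neural tangent kernel space. We replace these requirements by a slope condition that [1] does not impose.

The closest model with final rewards alone is the factored bandit of Zimmert and Seldin [5]. Their gap-dependent bound contains a constant similar to $\kappa$, but it concerns fixed arms without contexts and grows with the number of arms. Monotone aggregation also underlies QMIX [6]. Zohar et al. [7] prove regret bounds for a related decomposition using local rewards.

**Unknown link functions.** Kang et al. [8] obtain $\sqrt T$ regret for one bandit with a fixed increasing link and arms drawn from a known density. Lattimore [10] allows changing links under convexity, and Krishnamurthy et al. [11] allow adversarial additive shifts. Dey et al. [9] study monotone functions of $r$ indices and obtain the rate $T^{(r+1)/(r+2)}$. Each arm has its own link in their model, so their lower bound does not apply here. We know of no earlier $\mathrm{poly}(K,d,\kappa)\sqrt T$ bound for our setting.

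**Tools.** We use inverse gap weighting [12, 13] on a small subset of arms, as in [14]. Our chains adapt the eluder dimension [15] to increments along a ranking.

Our training process follows the betting market of Appel and Kosoy [16], which has one bettor per convex hypothesis and one that tests the predicted reward. It also draws on defensive forecasting [17], optimistic estimation [18], and the use of gradient iterates to solve a variational inequality in expectation [19]. Shapley values [20] have been used for credit assignment in multi-agent learning [21]. The main new steps in the upper bound are Lemmas 5.1 and 5.3.

**Lower bounds.** Our statistical lower bound uses information arguments of the kind developed for ridge bandits in [26]. Our reduction combines the Chebyshev approximation of conjunctions [24] with the monomial embedding used in hardness results for noisy halfspaces [23, 27]. Kosoy and Pathak [25] prove hardness for a different family of robust bandits.

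## 3 Problem Definition

Facet $k\in[K]$ has an arm domain $\mathcal X_k$ and a known class $\mathcal G_k$ of functions $\mathcal X_k\to[-1,1]$. Its sub-reward function $h_k\in\mathcal G_k$ is fixed and unknown. The facet is *linear* if $h_k(x)=\langle\theta_k,x\rangle$, where $x$ and $\theta_k$ lie in the unit ball of $\mathbb R^d$.

In round $t\in[T]$, the environment chooses nonempty finite arm sets $X_t^k\subseteq\mathcal X_k$ and a function $H_t:[-1,1]^K\to[0,1]$. These choices may be random and may depend on the entire past. The learner sees the arm sets, plays $x_t^k\in X_t^k$ for every $k$, and observes

$$R_t=H_t\big(h_1(x_t^1),\dots,h_K(x_t^K)\big)+\epsilon_t .$$

Given everything that precedes it, $\epsilon_t$ is centered and 1-sub-Gaussian.

**Assumption 3.1 ($\kappa$-regularity).** There is a known $\kappa\ge1$ with the following property. For every $t$ and $k$, there is a weight $L_{t,k}\in[0,1]$ such that

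$$\frac{L_{t,k}}{\kappa}(a-a')\le H_t(a,r_{-k})-H_t(a',r_{-k})\le L_{t,k}(a-a') \tag{1}$$

for all values $a\ge a'$ of coordinate $k$ and all values $r_{-k}$ of the other coordinates.

The weights are unknown. They may be zero and may change from one user to the next. Nonnegative weighted sums, including the two tested in [1], have $\kappa=1$ after normalization. No smoothness or parametric form is assumed.

The regret compares the learner with the best combination in every round:

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big[\max_{x\in\prod_kX_t^k}H_t\big(h_1(x^1),\dots,h_K(x^K)\big)-R_t\Big].$$

The notation $O$ hides constants, and $\widetilde O$ also hides logarithms.

**Availability of sub-rewards.** MuRank uses no sub-rewards, so its guarantee holds under every pattern of availability. If all sub-rewards of linear facets are observed, one can run the algorithm of [2] separately in each facet. By (1), this gives regret $\widetilde O(Kd\sqrt T)$ in polynomial time.

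## 4 Proposed Algorithm

We describe MuRank in three steps: how a facet explores given a forecast of its rewards, how it trains that forecast, and how the facets act together. The first two steps concern one facet, so we drop the index $k$ and write $X$ for the current arm set.

### 4.1 Exploration chain

Fix an accuracy $\alpha\ge0$ and a finite set $\widehat{\mathcal G}\subseteq\mathcal G$ such that every member of $\mathcal G$ is within $\alpha$ of a member of $\widehat{\mathcal G}$ in the supremum norm.

**Definition 4.1.** An arm $x$ is *new after* $(x_0,\dots,x_i)$ if some $g\in\widehat{\mathcal G}$ satisfies

$$\big(g(x)-g(x_i)\big)^2>\alpha^2+\frac14\sum_{j=1}^{i}\big(g(x_j)-g(x_{j-1})\big)^2. \tag{2}$$

A *chain of length $m$* is a sequence of distinct arms $x_0,\dots,x_m$ in which each arm other than $x_0$ is new after its predecessors.

Let $N\ge1$ be a known bound on the length of a chain within any arm set. The maximal number of arms is always a valid choice. For linear facets we will take $N=O(d\log(2+T))$. Put $\ell=\sum_{m=1}^K1/m$ and

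$$\mathcal E=6\ell\log(3|\widehat{\mathcal G}|)+2\alpha^2T,\qquad \gamma=\frac1{2\kappa}\sqrt{\frac{NT}{\mathcal E}},\qquad \lambda=9\kappa^2\gamma,\qquad \zeta=\min\Big\{1,\sqrt{\frac{\mathcal E}{T}}\Big\}.$$

A *forecast* is a vector $v\in[0,1]^X$. Given $v$, list the arms in nonincreasing order of $v$, with ties broken by a fixed rule. The first arm $x_0$ is the *leader*. Start a chain at $x_0$, scan the list once, and append every arm that is new after the current chain.

Call the result $x_0,\dots,x_m$, and let $\Delta_i=v(x_0)-v(x_i)$. Define a distribution supported on the chain by

$$p_v(x_i)=\frac1{2N+\gamma\Delta_i}\quad(i\ge1),\qquad p_v(x_0)=1-\sum_{i\ge1}p_v(x_i).$$

Then

$$p_v(x_0)\ge\frac12,\qquad \sum_ip_v(x_i)\Delta_i\le\frac N\gamma. \tag{3}$$

We write $\langle a,b\rangle_v=\sum_xp_v(x)a(x)b(x)$, with associated norm $\|\cdot\|_v$. The gap of the leader under a function $g$ is

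$$G_g(v)=\max_{x\in X}g(x)-g(x_0).$$

### 4.2 Training process

The forecast is trained against *critics*. There is one critic for each $g\in\widehat{\mathcal G}$, and one further critic labelled $0$. Given $v$, critic $c$ proposes a correction $b_c^v$ on the chain.

Let $\mathcal C_g(v)$ be the set of pairs $(w,L)$, with $w:\{x_0,\dots,x_m\}\to[0,1]$ and $L\in[0,1]$, such that

$$\frac L\kappa\big(g(x)-g(x')\big)\le w(x)-w(x')\le L\big(g(x)-g(x')\big)$$

for all chain arms with $g(x)\ge g(x')$. This is a nonempty compact polytope. It describes the rewards and weights that are compatible with $g$. Critic $g$ solves a convex quadratic program:

$$(\widehat w,\widehat L)\in\arg\min_{(w,L)\in\mathcal C_g(v)}\Big\{\lambda\|w-v\|_v^2-L\,G_g(v)\Big\},\qquad b_g^v=\widehat w-v. \tag{4}$$

Critic $0$ tests whether the forecast understates the cost of exploration:

$$b_0^v(x)=\zeta\Big(\frac{\mathbf 1\{x=x_0\}}{p_v(x_0)}-1\Big).$$

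All corrections are set to zero off the chain. They satisfy $|b_c^v|\le1$ and $|b_0^v|\le\zeta$.

Each critic has a wealth, with $W_1(c)=1$. When the facet plays an arm $Y\sim p_v$ and observes $R_t$, it updates

$$W_{t+1}(c)=W_t(c)\exp\Big(\tfrac13b_c^v(Y)\big(R_t-v(Y)\big)-\tfrac16b_c^v(Y)^2\Big). \tag{5}$$

Algorithm 1 draws a forecast under which the expected total wealth can grow only slightly.

> **Algorithm 1: Forecast**
>
> 1. Define $F(v)\in\mathbb R^X$ by $F(v)(x)=p_v(x)\sum_cW_t(c)\,b_c^v(x)\big/\sum_cW_t(c)$.
> 2. Set $v^{(1)}=0$ and $J=|X|T^2$. For $j\in[J]$, let $v^{(j+1)}$ be the Euclidean projection of $v^{(j)}+F(v^{(j)})/T$ onto $[0,1]^X$.
> 3. Return $v^{(j)}$ for a uniformly random $j\in[J]$.

### 4.3 Joint arm selection

If only one facet explores per round, each facet collects too little data. If all facets explore together, their joint loss can exceed the sum of the losses that they see individually. MuRank therefore randomizes the number of exploring facets.

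> **Algorithm 2: MuRank.** For $t=1,\dots,T$:
>
> 1. Independently in each facet $k$, draw $v_t^k$ by Algorithm 1, let $O_t^k$ be its leader, and draw $Y_t^k\sim p_{v_t^k}$.
> 2. Independently draw a uniform permutation $\pi_t$ of $[K]$ and a number $m_t\in[K]$ with $\Pr(m_t=m)=1/(m\ell)$. Let $S_t$ consist of the first $m_t$ facets in $\pi_t$.
> 3. Play $Y_t^k$ for $k\in S_t$ and $O_t^k$ for $k\notin S_t$. Observe $R_t$.
> 4. Apply (5) in each facet $k\in S_t$. Leave the other wealths unchanged.

In one round, a facet with $n$ arms solves $nT^2|\widehat{\mathcal G}|$ quadratic programs, each with at most $n+1$ variables. For linear facets, $|\widehat{\mathcal G}|$ is exponential in $d$.

## 5 Regret Analysis

We first state four lemmas, which are proved in the Appendix. The first shows that a poor leader forces a large forecast error on the chain, whatever the distortion.

**Lemma 5.1.** For every forecast $v$, every $g\in\widehat{\mathcal G}$ and every $(w,L)\in\mathcal C_g(v)$,

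$$L\,G_g(v)\le\alpha+\frac N\gamma+\frac\lambda2\|w-v\|_v^2 .$$

For $f\in[0,1]^X$, define the *profit* of critic $c$ by

$$\Pi_c(v,f)=2\langle b_c^v,f-v\rangle_v-\|b_c^v\|_v^2 .$$

The next lemma shows that a critic close to the truth profits from a poor leader without knowing the distortion.

**Lemma 5.2.** Let $\psi:[-1,1]\to[0,1]$ have all its difference quotients in $[L/\kappa,L]$, where $L\in[0,1]$. If $h\in\mathcal G$ and $g\in\widehat{\mathcal G}$ satisfy $\|g-h\|_\infty\le\alpha$, then for every forecast $v$,

$$L\,G_h(v)\le3\alpha+\frac N\gamma+\lambda\big(\Pi_g(v,\psi\circ h)+2\alpha^2\big).$$

We now identify the distortion seen by each facet. Let $\mathbb E_t$ denote expectation given the past and the environment's choices in round $t$. Define

$$\psi_t^k(a)=\mathbb E_t\big[H_t(a,r_{-k})\big],\qquad f_t^k=\psi_t^k\circ h_k,$$

where $r_j=h_j(Y_t^j)$ if $j$ precedes $k$ in $\pi_t$, and $r_j=h_j(O_t^j)$ otherwise. Averaging (1) shows that the difference quotients of $\psi_t^k$ lie in $[L_{t,k}/\kappa,L_{t,k}]$. This one function governs both what the facet observes and what its exploration costs.

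**Lemma 5.3.** For all $t$ and $k$, we have $\Pr(k\in S_t)=1/\ell$ and

$$\mathbb E_t\big[\mathbf 1\{k\in S_t\}R_t\mid v_t^k,Y_t^k\big]=f_t^k(Y_t^k)/\ell .$$

Moreover,

$$\mathrm{Reg}\le\sum_{k=1}^K\mathbb E\sum_{t=1}^T\Big[2L_{t,k}\,G_{h_k}(v_t^k)+f_t^k(O_t^k)-f_t^k(Y_t^k)\Big].$$

**Lemma 5.4.** Every critic $c$ of facet $k$ satisfies

$$\mathbb E\sum_{t=1}^T\Pi_c(v_t^k,f_t^k)\le6\ell\log(3|\widehat{\mathcal G}_k|).$$

These lemmas give the regret bound of MuRank.

**Theorem 5.5.** In the model of Section 3, under Assumption 3.1 and with no sub-reward observed, MuRank satisfies

$$\mathrm{Reg}\le21\,\kappa\sum_{k=1}^K\sqrt{N_k\,\mathcal E_k\,T}.$$

*Proof.* Since $\mathrm{Reg}\le T$, we may assume that $\mathcal E_k\le T$ for all $k$. Fix a facet and drop its index. Choose $g\in\widehat{\mathcal G}$ within $\alpha$ of $h$. Lemmas 5.2 and 5.4 give

$$\mathbb E\sum_tL_t\,G_h(v_t)\le3\alpha T+\frac{NT}\gamma+\lambda\mathcal E. \tag{6}$$

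Next, the definition of $b_0^v$ and (3) give, for all $v$ and $f$,

$$f(x_0)-\sum_xp_v(x)f(x)=\sum_ip_v(x_i)\Delta_i+\frac{\langle b_0^v,f-v\rangle_v}{\zeta}\le\frac N\gamma+\frac{\Pi_0(v,f)+\zeta^2}{2\zeta}.$$

By Lemma 5.4 and $\zeta=\sqrt{\mathcal E/T}$,

$$\mathbb E\sum_t\big[f_t(O_t)-f_t(Y_t)\big]\le\frac{NT}\gamma+\sqrt{\mathcal ET}. \tag{7}$$

By (6) and (7), the contribution of this facet in Lemma 5.3 is at most

$$6\alpha T+\frac{3NT}\gamma+18\kappa^2\gamma\mathcal E+\sqrt{\mathcal ET}.$$

The two middle terms sum to $15\kappa\sqrt{N\mathcal ET}$. The first term is at most $5\sqrt{\mathcal ET}$, because $\mathcal E\ge2\alpha^2T$. Summing over the facets completes the proof. ∎

**Corollary 5.6.** Under the conditions of Theorem 5.5, suitable parameters give the following bounds, with absolute implied constants.

**(a) General classes.** If every arm set has at most $n$ arms and every $\mathcal G_k$ has a cover of size at most $M$ at accuracy $T^{-1/2}$, then

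$$\mathrm{Reg}=O\Big(\kappa K\sqrt{nT\log(3M)\log(eK)}\Big).$$

**(b) Kernel classes.** Let $\mathcal G_k=\{\langle\theta,\phi_k(\cdot)\rangle:\|\theta\|\le1\}$, where $\phi_k$ maps into the unit ball of a Hilbert space. Suppose that $\Gamma\ge1$ bounds $\log\det\big(I+\sum_{t=1}^T\phi_k(x_t)\phi_k(x_t)^\top\big)$ for all $k$ and all $x_1,\dots,x_T\in\mathcal X_k$. Then

$$\mathrm{Reg}=O\Big(\kappa K\,\Gamma\sqrt{T\log(eK)}\Big).$$

**(c) Linear facets.**

$$\mathrm{Reg}=O\Big(\kappa Kd\sqrt{T\log(eK)}\,\log(2+T)\Big).$$

Part (b) covers normalized neural tangent kernels. There, $\Gamma$ is the worst case over the domain of the log-determinant that defines the effective dimension in [1, 4]. No kernel norm of $H_t$ appears in the bound.

When the facets are substitutes for one another, the weight of a facet may also depend on the other sub-rewards.

**Corollary 5.7.** Suppose that (1) holds with weights $L_{t,k}(r_{-k})\in[0,1]$. Suppose also that, whenever $r'\ge r$ coordinatewise,

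$$H_t(r')-H_t(r)\le\sum_k\big[H_t(r_k',r_{-k})-H_t(r)\big].$$

Then $K$ independent copies of one-facet MuRank, all given the final reward, satisfy the bounds of Theorem 5.5 and Corollary 5.6.

For example, $H(r)=1-\prod_k\frac{1-r_k}2$ is the probability that at least one of $K$ independent items succeeds. It satisfies these conditions with $\kappa=1$.

## 6 Lower Bounds

We now show that the rate for linear facets is tight up to logarithms and that, conditionally, it cannot be reached in polynomial time.

### 6.1 Result 1: The rate is optimal

**Theorem 6.1.** There is an absolute constant $C$ with the following property. Let $\kappa\ge1$, $Kd\ge C\log(e\kappa)$ and $T\ge(\kappa Kd)^2$. There are fixed arm sets of size $2^d$ and a fixed, known, $\kappa$-regular $H$ such that, with standard Gaussian noise, every algorithm that observes only final rewards has

$$\mathrm{Reg}\ge\kappa Kd\sqrt T/128$$

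for some linear sub-reward functions.

*Proof.* Put $D=Kd$, $\mu=D/(16\sqrt T)$ and $L=\kappa\mu\le1/16$. Every arm set is $\{\pm d^{-1/2}\}^d$, and the $\theta_k$ are independent and uniform on this set. Let

$$H(r)=\tfrac12+\psi\Big(\tfrac1K\sum_kr_k\Big),\qquad\psi(u)=\mu u+(L-\mu)\big(u-\tfrac12\big)_+ .$$

This function is $\kappa$-regular with weights $L/K$. The quantity $u_t=\frac1K\sum_k\langle\theta_k,x_t^k\rangle$ is an average of $D$ signs.

Call round $t$ a *hit* if $u_t>1/2$. Every other round has regret at least $L/2$. Let $m=\lceil L^{-2}\rceil$, and let $B$ be the event that there are at least $m$ hits. Write $\mathbb P$ for the joint law of $\theta$ and the history $Z$. Write $\mathbb Q$ for this law when the same algorithm receives rewards generated with $\mu u$ in place of $\psi(u)$.

Under $\mathbb Q$, flipping one of the $D$ coordinates of $\theta$ changes every mean by $2\mu/D$. The two resulting laws of $Z$ have divergence $2T\mu^2/D^2=1/128$ in each direction. Independence of the coordinates and convexity of the divergence give

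$$I_{\mathbb Q}(\theta;Z)\le\sum_{i=1}^DI_{\mathbb Q}\big(\theta^{(i)};Z\mid\theta^{(-i)}\big)\le D/256 .$$

If $\theta$ and $Z$ were independent, Hoeffding's and Markov's inequalities would bound the probability of $B$ by

$$Te^{-D/8}/m\le\kappa^2D^2e^{-D/8}\le e^{-D/16},$$

provided that $C$ is large. Data processing for the indicator of $B$ therefore gives

$$\mathbb Q(B)\le\frac{D/256+\log2}{D/16}\le\frac18 .$$

Now stop the process when the arm of the $m$-th hit is chosen, before its reward is seen. The stopped history and $\theta$ determine whether $B$ occurs. Before stopping, the means under $\mathbb P$ and $\mathbb Q$ differ in at most $m-1$ rounds, each time by at most $L/2$. The stopped laws thus have divergence at most $(m-1)L^2/8\le1/8$. Pinsker's inequality gives $\mathbb P(B)\le3/8$.

Finally, $m-1\le256T/D^2\le T/2$. The regret averaged over $\theta$ is therefore at least $\frac58\cdot\frac T2\cdot\frac L2\ge\kappa D\sqrt T/128$. ∎

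Taking $d=1$ and $\kappa=e^{K/C-1}$, with $K\ge C$, gives regret $e^{\Omega(K)}\sqrt T$ for large $T$ with only two arms per facet. Hence monotonicity and Lipschitz continuity alone do not permit a $\mathrm{poly}(K)\sqrt T$ bound without sub-rewards.

### 6.2 Result 2: Missing sub-rewards are computationally costly

Let $I\subseteq[n]$ have size $s$. A *noisy parity example* is a pair $(\xi,y)$, where $\xi$ is uniform on $\{\pm1\}^n$ and $y$ is $\prod_{i\in I}\xi_i$, flipped independently with probability $1/4$.

**Assumption 6.2 (Sparse parity).** There is $c_0>0$ such that, for every sufficiently large constant $s$, no randomized algorithm with running time $O(n^{c_0s})$ recovers every such $I$ from independent examples with probability at least $2/3$.

This is a standard conjecture. For comparison, the algorithm of Valiant [22] takes time about $n^{0.8s}$.

**Theorem 6.3.** Suppose that Assumption 6.2 holds, and fix $\eta>0$, $C\ge1$ and $c\in(0,1)$. Consider instances with linear facets, at most two arms per facet, binary final rewards and a fixed $(1+\eta)$-regular $H$. The arm sets are i.i.d. across rounds and may be correlated across facets. In each of the following settings, no algorithm has running time $O((dT)^C)$ and regret $O(d^CT^{1-c})$ on all such instances.

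- **(a)** $K=2$, no sub-reward is observed, and $H$ is given by an explicit piecewise-linear formula of size at most $d$.
- **(b)** $K\le d$, $H$ is unknown, and all sub-rewards except the first are observed exactly.

*Proof.* We use such an algorithm to recover $I$ in time $n^{O(\sqrt s)}$, where the constant in the exponent depends only on $\eta$, $C$ and $c$. We treat (a) first.

*Step 1: bias the examples.* Choose a power of two $\rho<1$ so small that $\beta=\rho/(1-\rho)$ satisfies

$$\beta\le\frac1{32},\qquad\frac{1+16\beta}{1-16\beta}\le1+\eta .$$

Given $\xi$, generate $z\in\{0,1\}^n$ independently by coordinates. If $\xi_i=1$, set $z_i=0$ with probability $2\rho$. In all other cases set $z_i=1$. Then $\Pr(z_i=0)=\rho$ and $\mathbb E[\xi_i\mid z_i]=(-\beta)^{z_i}$. With $w=\sum_{i\in I}z_i$, it follows that

$$\mathbb E[1-4y\mid z]=1-2(-\beta)^w=:M(w).$$

*Step 2: approximate $M$ by a polynomial.* Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q=\lceil\sqrt s\log_2(2/\beta)\rceil$, and set

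$$P(w)=1-2\,\frac{\mathsf T_q\big(1+(1-w)/s\big)}{\mathsf T_q(1+1/s)} .$$

We have $|\mathsf T_q|\le1$ on $[-1,1]$ and $\mathsf T_q(1+1/s)\ge\frac12(1+s^{-1/2})^q\ge1/\beta$. Hence $P(0)=M(0)=-1$. For $w\in[s]$, both $P(w)$ and $M(w)$ lie in $[1-2\beta,1+2\beta]$.

*Step 3: build the arms.* Let $\phi(z)$ list all multilinear monomials in $z$ of degree at most $q$. For $a\in\{0,1\}$, let

$$x^a=d^{-1/2}\big(\phi(z),\,a\phi(z)\big),$$

padded with zeros so that its dimension $d=O(n^q)$ is a power of four. Facet 1 offers $x^0$ and $x^1$. Facet 2 offers only $x^0$.

Each of the functions $w+aP(w)$, $w$, $a-1$, $a$, $1$ and $sz_i$ is a linear combination of the entries of $(\phi(z),a\phi(z))$. The coefficient vectors have norm at most some power of two $A\ge2$ that depends only on $s$ and $\beta$. Put $\sigma=1/(A\sqrt d)$. Then $\pm\sigma$ times any of these functions is a valid linear sub-reward.

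*Step 4: build $H$.* For $a\in\{0,1\}$ and $w\in\{0,\dots,s\}$, prescribe

$$U\big(aP(w),w\big)=a\big(M(w)-P(w)\big),\qquad U(a,-1)=0 .$$

These points are at least $1/2$ apart in the supremum norm, and the values lie in $[-4\beta,4\beta]$. So $U$ is $16\beta$-Lipschitz on them. Extend it to $\mathbb R^2$ by $\min_{p'}\{U(p')+16\beta\|p-p'\|_\infty\}$, where $p'$ ranges over the prescribed points, and truncate the result to $[-4\beta,4\beta]$. This preserves the prescribed values and the Lipschitz constant. Define

$$H(r_1,r_2)=\frac12+\frac18\Big[r_1+r_2+\sigma\,U\Big(\frac{r_1+r_2}\sigma,-\frac{r_2}\sigma\Big)\Big].$$

This function maps $[-1,1]^2$ into $[0,1]$. Its slopes in each coordinate lie in $\frac18[1-16\beta,1+16\beta]$, so it is $(1+\eta)$-regular. It does not depend on $I$, and its formula has size at most $d$ for large $n$.

*Step 5: simulate the bandit.* Use a fresh example in each round. When the algorithm plays $x^a$ in facet 1, return a Bernoulli reward with parameter $\frac12+\frac\sigma8a(1-4y)\in[0,1]$. There are two cases.

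- *Parity case.* The examples are noisy parities. The mean reward given $z$ is $\frac12+\frac\sigma8aM(w)$. This is exactly the instance with $h_1=\sigma(w+aP(w))$ and $h_2=-\sigma w$.
- *Null case.* The label $y$ is uniform and independent of $\xi$. The mean reward is $\frac12+\frac\sigma8a$. This is exactly the instance with $h_1=\sigma(a-1)$ and $h_2=\sigma$.

Let $\nu=\rho^s=\Pr(w=0)$ and $T=\lceil d^{(C+1)/c}\rceil$. For large $n$, the assumed regret is at most $\sigma\nu T/400$. Declare "parity" if $a=0$ is played at least $\nu T/4$ times.

In the null case, every play of $a=0$ costs $\sigma/8$. By Markov's inequality, the test errs with probability at most $0.08$.

In the parity case, at least $\nu T/2$ rounds have $w=0$, with probability $1-o(1)$. Playing $a=1$ in such a round costs $\sigma/8$, so with probability at least $0.92$ this happens fewer than $\nu T/4$ times. For large $n$, the test is therefore correct with probability at least $0.9$ in both cases.

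*Step 6: recover $I$.* Replace $\xi_i$ by a fresh random sign in every example. This produces the null case if $i\in I$ and the parity case otherwise. A majority vote over $O(\log n)$ tests for each $i$ recovers $I$ with probability at least $2/3$. The total time is $n^{O(q)}=n^{O(\sqrt s)}$, which contradicts Assumption 6.2 for large $s$.

For (b), replace facet 2 by $n$ facets, so that $K=n+1\le d$. Facet $i+1$ offers only $x^0$ and has sub-reward $-s\sigma z_i$, which the simulator can reveal. The parity case is realized by the same $h_1$ and the final reward function $H\big(r_1,\frac1s\sum_{i\in I}r_{i+1}\big)$. The null case is realized by $h_1=\sigma a$ and the function $\frac12+\frac18r_1$. Both functions are $(1+\eta)$-regular, and the mean rewards are unchanged. Steps 5 and 6 then apply as before. ∎

Corollary 5.6 gives regret $\widetilde O(Kd\sqrt T)$ on all these instances, so the obstruction is purely computational. It disappears when the missing sub-rewards are revealed, as noted in Section 3.

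## 7 Conclusion

For $\kappa$-regular final rewards, the $\sqrt T$ rate and the nearly linear dependence on $K$ survive the loss of all sub-rewards. The final reward function never has to be learned, and it may change in every round. For linear facets, the minimax regret is $\widetilde\Theta(\kappa Kd\sqrt T)$ in the range of Theorem 6.1. Sub-rewards remain essential for computation: under the sparse parity assumption, losing even one of them can rule out regret $\mathrm{poly}(d)\,T^{1-c}$ in polynomial time.

## 8 Appendix

**Proof of Lemma 5.1.** The case $L=0$ is trivial, so let $L>0$. By linear interpolation, there is an increasing bijection $\psi:\mathbb R\to\mathbb R$ with slopes in $[L/\kappa,L]$ such that $w=\psi\circ g$ on the chain. Put

$$y_j=\psi^{-1}\big(v(x_j)\big),\qquad e_j=g(x_j)-y_j .$$

The sequence $y_j$ is nonincreasing, and $|e_j|\le(\kappa/L)\,|w(x_j)-v(x_j)|$.

Let $x$ maximize $g$ over $X$, and let $x_i$ be the last chain arm listed no later than $x$. Write

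$$V=y_0-y_i,\qquad E=\Big(\sum_{j=0}^ie_j^2\Big)^{1/2}.$$

The increments $y_{j-1}-y_j$ for $1\le j\le i$ are nonnegative and sum to $V$, so their Euclidean norm is at most $V$. Either $x=x_i$, or $x$ failed the test (2). In both cases,

$$g(x)-g(x_i)\le\alpha+\frac12\Big(\sum_{j=1}^i\big(g(x_j)-g(x_{j-1})\big)^2\Big)^{1/2}\le\alpha+\frac V2+E .$$

Also, $g(x_i)-g(x_0)=-V+e_i-e_0\le-V+2E$. Adding the two inequalities gives

$$G_g(v)\le\alpha-\frac V2+3E .$$

We have $LV\ge\Delta_i$. Moreover, $p_v(x_j)\ge1/(2N+\gamma\Delta_i)$ for all $0\le j\le i$, so

$$LE\le\kappa\sqrt{2N+\gamma\Delta_i}\;\|w-v\|_v .$$

Using $L\le1$ and the inequality of arithmetic and geometric means, we obtain

$$L\,G_g(v)\le\alpha-\frac{\Delta_i}2+\frac{2N+\gamma\Delta_i}{2\gamma}+\frac92\kappa^2\gamma\,\|w-v\|_v^2 .$$

The terms in $\Delta_i$ cancel, which proves the claim. ∎

**Proof of Lemma 5.2.** Write $f=\psi\circ h$, $\tilde f=\psi\circ g$, $b=b_g^v$ and $G=G_g(v)$. Then $\|f-\tilde f\|_\infty\le\alpha$. After restriction to the chain, $(\tilde f,L)\in\mathcal C_g(v)$. First-order optimality in (4) gives

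$$2\lambda\langle b,\tilde f-\widehat w\rangle_v-(L-\widehat L)G\ge0 .$$

Since $\tilde f-\widehat w=(f-v)-b+(\tilde f-f)$,

$$LG\le\widehat LG+\lambda\big(2\langle b,f-v\rangle_v-2\|b\|_v^2+2\alpha\|b\|_v\big).$$

Lemma 5.1 bounds $\widehat LG$ by $\alpha+N/\gamma+\frac\lambda2\|b\|_v^2$. Also, $2\alpha\|b\|_v\le\frac12\|b\|_v^2+2\alpha^2$. Therefore

$$LG\le\alpha+\frac N\gamma+\lambda\big(\Pi_g(v,f)+2\alpha^2\big).$$

The claim follows from $G_h(v)\le G+2\alpha$ and $L\le1$. ∎

**Proof of Lemma 5.3.** Fix a round and drop the index $t$ from its variables. Let $P_k$ be the set of facets that precede $k$ in $\pi$. For $A\subseteq[K]\setminus\{k\}$ of size $m-1$,

$$\Pr\big(S=A\cup\{k\}\big)=\frac1{m\ell}\binom Km^{-1}=\frac1\ell\cdot\frac{(m-1)!\,(K-m)!}{K!}=\frac1\ell\Pr(P_k=A).$$

Summing over $A$ gives $\Pr(k\in S)=1/\ell$. The identity also shows that, given $k\in S$, the set $S\setminus\{k\}$ has the law of $P_k$. Under $\mathbb E_t$, the draws of the facets and the draws in step 2 of Algorithm 2 are mutually independent. This proves the formula for the conditional mean.

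For $A\subseteq[K]$, let $\Phi(A)$ be the mean reward when the facets $j\in A$ play $Y^j$ and the others play $O^j$. Write $G_k=G_{h_k}(v^k)$. By (1), the optimal mean reward is at most $\Phi(\emptyset)+\sum_kL_kG_k$.

Set $D_k=\Phi(P_k)-\Phi(P_k\cup\{k\})$. Since $h_k(Y^k)\le h_k(O^k)+G_k$, condition (1) gives $D_k+L_kG_k\ge0$. Because $S$ is an initial segment of $\pi$, telescoping yields

$$\Phi(\emptyset)-\Phi(S)=\sum_{k\in S}D_k\le\sum_{k=1}^K(D_k+L_kG_k).$$

The regret of the round is thus at most $\sum_k(2L_kG_k+D_k)$. By independence, $\mathbb E_tD_k=\mathbb E_t[f^k(O^k)-f^k(Y^k)]$. Summing over the rounds completes the proof. ∎

**Proof of Lemma 5.4.** Fix the facet $k$ and drop its index where possible. In Algorithm 1 we have $\|F(v)\|_2\le1$. Projection is nonexpansive, so for every $f\in[0,1]^X$,

$$\|v^{(j+1)}-f\|_2^2\le\|v^{(j)}-f\|_2^2-\frac2T\big\langle F(v^{(j)}),f-v^{(j)}\big\rangle+\frac1{T^2}.$$

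Sum over $j$, use $\|v^{(1)}-f\|_2^2\le|X|$, and take $f=f_t$. This gives

$$\mathbb E_t\big\langle F(v_t),f_t-v_t\big\rangle\le\frac1T. \tag{8}$$

Condition on all the learner's draws in round $t$, and suppose that $k\in S_t$. Let $\bar R\in[0,1]$ be the mean reward. Put $b=b_c^{v_t}(Y_t)$ and $z=b\,(\bar R-v_t(Y_t))/3$, so that $|z|\le|b|/3\le1/3$. By sub-Gaussianity, the factor in (5) has expectation at most

$$\exp\Big(z+\frac{b^2}{18}-\frac{b^2}6\Big)\le e^{z-z^2}\le1+z .$$

Lemma 5.3 now gives

$$\mathbb E_tW_{t+1}(c)\le W_t(c)\Big(1+\frac1{3\ell}\,\mathbb E_t\langle b_c^{v_t},f_t-v_t\rangle_{v_t}\Big).$$

Sum over the critics and apply (8). The expected total wealth grows by a factor of at most $1+1/(3T)$ per round. Hence

$$\mathbb E\,W_{T+1}(c)\le e^{1/3}\big(|\widehat{\mathcal G}|+1\big)\le3|\widehat{\mathcal G}| .$$

On the other hand, (5) and Lemma 5.3 give

$$\mathbb E\log W_{T+1}(c)=\frac1{6\ell}\,\mathbb E\sum_t\Pi_c(v_t,f_t).$$

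Jensen's inequality completes the proof. ∎

**Proof of Corollary 5.6.** For (a), take $\alpha=T^{-1/2}$ and $N=n$, and use $\ell\le\log(eK)$. Part (c) follows from (b) with $\Gamma=d\log(2+T)$.

For (b), fix a facet and take $\alpha=4\sqrt{\Gamma/T}$. If $\alpha>1$, the claim follows from $\mathrm{Reg}\le T$. Otherwise, we show that chains have length at most $5\Gamma$ and that some cover satisfies $\log|\widehat{\mathcal G}|\le3\Gamma$. Then $\mathcal E=O(\ell\,\Gamma)$, and Theorem 5.5 applies.

*Chains.* Suppose that a chain of length $m=\lceil5\Gamma\rceil$ exists. Put

$$z_i=\phi(x_i)-\phi(x_{i-1}),\qquad A_i=4\alpha^2I+\sum_{j<i}z_jz_j^\top .$$

By (2), some $\theta$ in the unit ball satisfies $\langle\theta,z_i\rangle^2>\frac14\|\theta\|_{A_i}^2$. Hence $\|z_i\|^2_{A_i^{-1}}>1/4$. The rank-one determinant formula gives

$$m\log\frac54<\log\det\Big(I+\frac1{4\alpha^2}\sum_{i=1}^mz_iz_i^\top\Big)\le\log\det\Big(I+\lceil\alpha^{-2}\rceil\sum_{i=0}^m\phi(x_i)\phi(x_i)^\top\Big).$$

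The second inequality uses $(a-b)(a-b)^\top\preceq2aa^\top+2bb^\top$. Counted with multiplicity, the last sum has $(m+1)\lceil\alpha^{-2}\rceil\le14\Gamma/\alpha^2\le T$ terms. The right side is therefore at most $\Gamma$. This is a contradiction, since $5\log(5/4)>1$.

*Cover.* We use a greedy design, as in [3]. Let $V_0=I$ and $V_t=V_{t-1}+\phi(x_t)\phi(x_t)^\top$, where $x_t$ attains at least half of $\sup_x\|\phi(x)\|^2_{V_{t-1}^{-1}}$. Since $u\le2\log(1+u)$ on $[0,1]$,

$$\sum_{t=1}^T\|\phi(x_t)\|^2_{V_{t-1}^{-1}}\le2\log\det V_T\le2\Gamma .$$

With $V=V_T$, it follows that $\sup_x\|\phi(x)\|^2_{V^{-1}}\le4\Gamma/T=\alpha^2/4$. It thus suffices to cover the unit ball to accuracy $2$ in the norm $\|\cdot\|_V$.

Let $\mathcal V$ be the span of the eigenvectors of $V$ with eigenvalues above $2$. Its dimension $r$ is at most $\Gamma/\log2$. Take a maximal subset of the unit ball of $\mathcal V$ that is 1-separated in $\|\cdot\|_V$. Every point of the full unit ball is within $\sqrt{1+2}<2$ of this subset in that norm.

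Within $\mathcal V$, the open $V$-balls of radius $1/2$ around the chosen points are disjoint and lie in the Euclidean ball of radius $3/2$. Comparing volumes bounds the number of points by $3^r\sqrt{\det V}\le e^{3\Gamma}$. ∎

**Proof of Corollary 5.7.** Let $r_t$ be the vector of sub-rewards of the played arms. In each round, the draws of the other copies are conditionally independent of those of copy $k$. They may therefore be regarded as part of that copy's environment. Copy $k$ then faces a one-facet problem with the $\kappa$-regular function $a\mapsto H_t(a,r_{t,-k})$, and Theorem 5.5 bounds its regret.

Apply the assumed inequality with $r=r_t$ and $r_k'=\max_{x\in X_t^k}h_k(x)$. It shows that $\mathrm{Reg}$ is at most the sum of the $K$ one-facet regrets. ∎

### 8.1 Future Work

Three questions remain open.

1. MuRank needs an upper bound on $\kappa$. We do not know whether the same rate is attainable without one.
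2. The algorithm takes time exponential in $d$, while Theorem 6.3 excludes only polynomial time. Subexponential algorithms are not ruled out.
3. The hard instances correlate the contexts of different facets. Polynomial time may be possible when those contexts are independent.
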